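# Understory — Norm-Free Average-Case Sampling with Cover Trees in Well-Conditioned Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a mixture with $m$ atoms repeatedly draws the latent atom of an observation from its posterior. The cover tree sampler Canopy (Zaheer et al., 2017) does this exactly, but its cost bound depends on the norms of the data and parameters, and is already linear in $m$ for Gaussians on a grid. We remove this dependence for well-conditioned models, such as Gaussians with a common covariance, when cost is averaged over data within bounded Rényi divergence of the model. Fix the condition number, the divergence bound and the expansion constant $c=2^k$ of the atoms. For arbitrary mixing weights, our exact sampler for $d$-dimensional exponential families needs $O(\log m+(d/\log d)^{k/2})$ evaluations on average. It also retains Canopy's sampling bound for every observation, without these assumptions. A second sampler has average total variation error $e^{-L}$ and needs $O(\log m+(L/\log L)^{k/2})$ evaluations in any ambient dimension. A Metropolis–Hastings step makes it preserve the posterior exactly. For Gaussian mixtures and integer $c$, the second bound, capped at $m$, is optimal among algorithms that only query likelihoods.

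## 1. Introduction

A cover tree finds a nearest neighbor in $c^{O(1)}\log m$ steps, where $c$ is the expansion constant of the points together with the query (Beygelzimer et al., 2006; Elkin & Kurlin, 2023). The scale of the data plays no role in this guarantee. One would like the same guarantee for drawing $z\sim p(z|x)$ in a latent variable model

$$p(x)=\sum_{z=1}^m p(z)\,p(x|z). \tag{1}$$

Zaheer et al. (2017) proposed Canopy for this purpose. For exponential families and $n$ observations, their Theorem 1 bounds the cost per sample by

$$O\Big(|S_i|+c^6\log n+c^6\log m+c^4e^{2^{i+2}\|\tilde\phi(x)\|}\Big). \tag{2}$$

Here $S_i$ is the level of the tree at which sampling starts, and $\tilde\phi(x)$ is the sufficient statistic with one extra coordinate.

The first and last terms pull in opposite directions. Suppose that the parameters are at least $1$ apart and $\|\tilde\phi(x)\|\ge\ln m$. Then either $2^{i+1}<1$ and $|S_i|=m$, or the last term is at least $m^2$. So for a uniform mixture of unit Gaussians on an integer grid, and a typical observation from that mixture, (2) is no better than a linear scan.

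We propose *Understory*, a pair of samplers whose average cost does not depend on these norms. The guarantees need a model with condition number $\kappa$, and data whose order-2 Rényi divergence from (1) is at most $\Lambda$ (Sec. 2.1). The mixing weights are arbitrary, and the data need not have a small expansion constant. Write $k=\log_2c$. For fixed $c,\kappa,\Lambda$ the results are as follows.

- **Understory I** is exact for every $x$. In a $d$-dimensional exponential family it uses $O(\log m+(d/\log d)^{k/2})$ evaluations on average. On the grid above, in fixed dimension, this is $O(\log m)$ in place of $\Omega(m)$. Without any assumption on $\kappa$ or $\Lambda$, it attains the sampling bound in (2) at the best level $i$.
- **Understory II** has average total variation error $\delta=e^{-L}$ and uses $O(\log m+(L/\log L)^{k/2})$ evaluations on average, whatever the ambient dimension. With a Metropolis–Hastings step it leaves $p(z|x)$ invariant for every $x$. If only $\kappa,\Lambda,\delta$ are fixed, its average cost is $c^{O(1)}\log m$, as for search.
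- **A matching lower bound** for the second sampler holds for Gaussian mixtures, for every integer $c\ge2$, against all algorithms that see $x$ only through likelihood values.

Our approach is to run a best-first race on the tree, which pays for a node in proportion to an envelope of its posterior mass. The analysis rests on Bayes' rule: under the model, a posterior draw has the same joint law with $x$ as the atom that generated $x$. The envelopes therefore need to be accurate only along the path to the generating atom, where likelihood ratios have small moments. An estimator that ignores the mixing weights then confines the expensive nodes to a small neighborhood.

Sec. 3 describes the samplers. Sec. 4 proves the upper bounds with their dependence on $c,\kappa,\Lambda$, and Sec. 5 proves the lower bound.

## 2. Background

### 2.1. Latent Variable Models

Let $m\ge2$. Write $w_z=p(z)>0$, and let $f_z(x)=p(x|z)>0$ be densities with respect to a common base measure. Put
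$$Z(x)=\sum_zw_zf_z(x),\qquad \pi_x(z)=w_zf_z(x)/Z(x).$$
Let $P$ be the law with density $Z$. We write $\mathbb E_z$ and $\mathbb P_z$ when $x\sim f_z$. The notation $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|$ is the Euclidean norm.

The atoms carry a metric $\varrho$. For $\kappa\ge1$, the model is **$\kappa$-regular** if all atoms $y,z$ satisfy

$$\int f_y^{\,t}f_z^{1-t}\le e^{t(t-1)\varrho(y,z)^2/2}\quad(t\ge1),\qquad \int\sqrt{f_yf_z}\le e^{-\varrho(y,z)^2/(8\kappa)}. \tag{3}$$

When $\varrho(y,z)\le r$, the first inequality gives

$$\mathbb E_z(f_y/f_z)^p\le e^{p^2r^2/2}\quad(p\ge1),\qquad \mathbb E_z(f_z/f_y)^t\le e^{t(t+1)r^2/2}\quad(t\ge0). \tag{4}$$

In an exponential family, $f_z(x)=\exp(\langle\phi(x),\theta_z\rangle-g(\theta_z))$. We take the $\theta_z\in\mathbb R^d$ to be distinct interior points of the parameter space, and set $\varrho(y,z)=\|\theta_y-\theta_z\|$. The family is **$\kappa$-conditioned** if $g$ is finite with $\nabla^2g\preceq I$ on $\mathbb R^d$, and $\nabla^2g\succeq I/\kappa$ on the convex hull of the $\theta_z$.

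A $\kappa$-conditioned family is $\kappa$-regular. Indeed,
$$G(t)=\ln\int f_y^tf_z^{1-t}=g(t\theta_y+(1-t)\theta_z)-tg(\theta_y)-(1-t)g(\theta_z)$$
vanishes at $0$ and $1$. It satisfies $G''\le\varrho(y,z)^2$ everywhere and $G''\ge\varrho(y,z)^2/\kappa$ on $[0,1]$, which gives (3).

After a linear change of coordinates, Gaussians with a common covariance have $\kappa=1$, wherever their means lie. Products of Bernoulli variables with log-odds in $[-\beta,\beta]$ have $\kappa=\cosh^2(\beta/2)$ in every dimension.

Observations come from a law $Q\ll P$. We measure its misfit by any finite number $\Lambda$ with

$$\Lambda\ge\ln\int(dQ/dP)^2\,dP,\qquad\text{and set } q=\Lambda+2. \tag{5}$$

Thus $\Lambda=0$ is valid when $Q=P$. For unit Gaussians, suppose that each true mean is within $\Delta$ of the model's and each true weight is at most $\omega$ times the model's. Then data processing shows that $\Lambda=\Delta^2+\ln\omega$ is valid.

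### 2.2. Exponential Races

Consider independent exponential clocks with rates $v_j$. Their minimum is $\mathrm{Exp}(\sum_jv_j)$. Independently of this value, clock $j$ wins with probability proportional to $v_j$. Given the winner and its time, each other clock exceeds the minimum by an independent exponential with its original rate. As in A* sampling (Maddison et al., 2014; Maddison, 2016), this lets us generate a race from the top of a tree downward.

### 2.3. Cover Trees

Let $\mathcal B(z,t)$ be the set of atoms within distance $t$ of $z$. The expansion constant $c=2^k\ge2$ satisfies $|\mathcal B(z,2t)|\le c|\mathcal B(z,t)|$ for all $z$ and $t$ (Karger & Ruhl, 2002). A cover tree has levels $S_i$, $i\in\mathbb Z$, with these properties:

- $S_i\subseteq S_{i-1}$. High levels contain one atom and low levels contain all atoms.
- Distinct points of $S_i$ are more than $2^i$ apart.
- Each point of $S_{i-1}$ has a parent in $S_i$ within distance $2^i$. A point that lies in $S_i$ is its own parent.

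We contract every path without branching. The resulting tree has the atoms as leaves and fewer than $2m$ nodes. We identify a node $B$ with the set of atoms below it.

An internal node comes from a point $y_B\in S_i$ with at least two children in $S_{i-1}$. It has *center* $y_B$, *level* $i$ and *radius* $r_B=2^{i+1}$. A leaf is its own center and has radius $0$. A child $B'$ of $B$ satisfies

$$\varrho(y_B,y_{B'})\le r_B/2,\qquad r_{B'}\le r_B/2. \tag{6}$$

Hence $B\subseteq\mathcal B(y_B,r_B)$. The *ancestors* of an atom are the internal nodes containing it. Their radii are distinct powers of two.

## 3. Our Approach

Both samplers use one cover tree, built on the atoms, which stores $w(B)=\sum_{z\in B}w_z$. Given $x$, each assigns a rate $V_B>0$ to every node. The rates are *nested*, meaning that $V_B\ge\sum_{B'\in\mathsf{ch}(B)}V_{B'}$, where $\mathsf{ch}(B)$ is the set of children. A rate is computed only when the following race needs it.

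1. Put the root in a priority queue with time $t_{\rm root}\sim\mathrm{Exp}(V_{\rm root})$.
2. Remove the node $B$ with the smallest time. If it is a leaf, return it.
3. Otherwise *expand* $B$. Compute the rates of its children. Select at most one child, choosing $B'$ with probability $V_{B'}/V_B$, and give it time $t_B$. Give each other child $B'$ the time $t_B+\mathrm{Exp}(V_{B'})$, independently. Insert all the children and go to step 2.

The rates are built from likelihood envelopes $U_B$. We write $\bar U_B$ for the minimum of $U_A$ over the nodes $A\supseteq B$, which is available during the descent.

### 3.1. Understory I: Certified envelopes

In an exponential family the log-likelihood is concave in $\theta$. Therefore

$$U_B=f_{y_B}(x)\exp\big(r_B\|\phi(x)-\nabla g(\theta_{y_B})\|\big) \tag{7}$$

is at least $f_z(x)$ for every $z\in B$. The exponent involves the residual of $x$ at the node, in place of the norm of $\phi(x)$. We also store $\hat w(B)=\sum_{z\in B}w_ze^{-g(\theta_z)}$ and set

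$$V_B=\min\Big\{w(B)\bar U_B,\ \ \hat w(B)\exp\big(\langle\phi(x),\theta_{y_B}\rangle+r_B\|\phi(x)\|\big)\Big\}. \tag{8}$$

The second expression is an envelope of the kind used by Canopy, and it is nested by (6). The first is nested because $\bar U$ cannot increase along a descent. So their minimum is nested. At a leaf, $V_z=w_zf_z(x)$.

### 3.2. Understory II: Clipped envelopes

The second sampler uses only likelihood values and the metric, so the family need not be exponential. It takes $\Lambda$ and $\delta\in(0,1)$ as inputs. Set $\sigma^2=2\Lambda+4\ln(1/\delta)$. At a leaf put $U_z=f_z(x)$, and at an internal node put

$$U_B=f_{y_B}(x)\exp\big(1+\sigma r_B+3qr_B^2\big). \tag{9}$$

The rates $V_B=w(B)\bar U_B$ are nested. The envelope (9) can fall below the likelihood of an atom, which is then *clipped* by the factor
$$\Gamma(z,x)=f_z(x)/\bar U_z\ge1.$$
Thus $V_z=w_zf_z(x)/\Gamma(z,x)$. The same formula holds for Understory I, with $\Gamma=1$.

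Inside a Markov chain, clipping can be corrected as in the rejection sampling chains of Tierney (1994). From the current atom $z$, run the race to propose $z'$, and accept with probability

$$\min\{1,\ \Gamma(z',x)/\Gamma(z,x)\}. \tag{10}$$

Computing $\Gamma(z,x)$ takes one walk from the root to $z$.

## 4. Theoretical Analysis

As in the analysis of Canopy, we use real arithmetic and treat an inner product as one step. We count *evaluations*, meaning computations of the rate of one node. In an exponential family an evaluation takes $O(d)$ operations, once $g$ and $\nabla g$ are stored at the atoms. The queue adds $O(\log m)$ comparisons per evaluation. Implied constants are absolute unless stated otherwise. We bound each source of work and then collect the results in Theorem 1.

**Construction.** Elkin & Kurlin (2023, Corollary 3.10 and Lemma 1.5) build a cover tree in $O(c^{10}m\log m)$ time, with unit cost per distance. We use their bound because they identified a gap in the earlier proof with exponent $6$. The sums $w(B)$ and $\hat w(B)$ take one further pass. The next lemma adapts the packing and growth arguments of Beygelzimer et al. (2006).

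**Lemma 1.** *(a) A ball of radius $K$ contains at most $c(1+4K/s)^k$ atoms that are pairwise more than $s$ apart. Every node has at most $c^4$ children.*

*(b) For an atom $a$ and $J\ge1$, at most $c^{O(1)}J^k\log m$ internal nodes satisfy $\varrho(a,y_B)\le Jr_B$. Every atom has at most $D=O(c^2\log m)$ ancestors.*

*Proof.* (a) The balls of radius $s/2$ around the separated atoms are disjoint. Let $\mathcal B(y,s/2)$ be the one with fewest atoms. All of them lie in $\mathcal B(y,2K+s/2)$, so there are at most $c^{\lceil\log_2(1+4K/s)\rceil}$ of them. For the centers of the children of a node, $K/s=2$ and the exponent is $4$.

(b) Call $j\in\mathbb Z$ *occupied* if some atom $u$ has $t=\varrho(a,u)\in(2^j,2^{j+1}]$. In that case $\mathcal B(u,t/2)$ and $\mathcal B(a,2^{j-1})$ are disjoint subsets of $\mathcal B(a,2^{j+2})$, and the second lies in $\mathcal B(u,2t)$. Hence
$$|\mathcal B(a,2^{j+2})|\ge(1+c^{-2})\,|\mathcal B(a,2^{j-1})|.$$
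Treating each residue of $j$ modulo $3$ separately, we find $O(c^2\log m)$ occupied indices.

Take an internal node $B$ of radius $r$ with $\varrho(a,y_B)\le Jr$. Two of its children have centers more than $r/4$ apart, so one such center $u$ has $r/8<\varrho(a,u)\le2Jr$. Charge $B$ to the index $j$ that $u$ occupies. Then
$$2^j/(2J)<r<2^{j+4},\qquad \varrho(a,y_B)\le2^{j+1}+r/2<2^{j+4}.$$
Centers of nodes of radius $r$ are more than $r/2$ apart. By (a), at most $c(9\cdot2^{j+4}/r)^k$ of these nodes are charged to $j$. The geometric sum over $r$ is $c^{O(1)}J^k$. For ancestors of $a$ we may take $J=1$, and their radii are distinct, so at most four are charged to each $j$. ∎

**Termination.** Let $\tilde Z=\sum_zV_z$ be the total rate of the leaves.

**Lemma 2.** *The race returns $z$ with probability $\tilde\pi_x(z)=V_z/\tilde Z$. It expands $B$ with probability at most $\min\{1,V_B/\tilde Z\}$.*

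*Proof.* Attach to each internal node $B$ a dummy leaf of rate $V_B-\sum_{B'\in\mathsf{ch}(B)}V_{B'}$. Give all real and dummy leaves independent exponential clocks, and let $t_B$ be the minimum clock below $B$. Then $t_B\sim\mathrm{Exp}(V_B)$, and disjoint subtrees are independent. By Sec. 2.2 and induction down the tree, steps 1 and 3 generate these minima with their correct joint law.

Let $\tau$ be the smallest clock of a real leaf. Until termination, the queue contains that leaf or one of its ancestors. So every removed node has time at most $\tau$, and that leaf is the output. This proves the first claim.

If $B$ is expanded, $t_B$ is no larger than any real clock outside $B$. Since $V_B\ge\sum_{z\in B}V_z$, this has probability
$$\frac{V_B}{V_B+\sum_{z\notin B}V_z}\le\frac{V_B}{\tilde Z}.\qquad∎$$

In particular, Understory I is exact. For either sampler, the expected number of evaluations at $x$ is at most $1+c^4N(x)$, where

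$$N(x)=\sum_{B\text{ internal}}\min\{1,\ w(B)U_B/\tilde Z\}. \tag{11}$$

We will twice use a consequence of the convexity bound $e^{b/2^j}\le1+2^{-j}e^b$:

$$\sum_{j=0}^{D-1}e^{b/2^j}\le D+2e^b\qquad(b\ge0). \tag{12}$$

**Arbitrary observations.** Consider Understory I, any $x$ and any level $i$. The internal nodes above level $i$, together with their children, form a tree with at most $|S_i|$ leaves. They account for fewer than $2|S_i|$ evaluations.

The second expression in (8) gives $V_B\le e^{2r_B\|\phi(x)\|}\sum_{z\in B}w_zf_z(x)$. By Lemma 2 and (12), the expected number of expansions at levels at most $i$ is bounded by

$$\sum_z\pi_x(z)\sum_{B\ni z,\ 0<r_B\le2^{i+1}}e^{2r_B\|\phi(x)\|}\le D+2e^{2^{i+2}\|\phi(x)\|}. \tag{13}$$

Each of these expansions costs at most $c^4$ evaluations.

**Envelopes along the generating path.** In Lemmas 3–5, the model is $\kappa$-conditioned for Understory I and $\kappa$-regular for Understory II. For Understory I we put $\sigma=2\sqrt d$. In both cases let
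$$\psi(r)=\sigma r+13qr^2.$$

**Lemma 3.** *Fix an atom $z$ and let $x\sim f_z$. For both samplers and every ancestor $B$ of $z$,*
$$\|U_B/f_z\|_{4q}\le e^{1+\psi(r_B)},\qquad \|\Gamma(z,x)\|_{2q}\le2.$$
*For Understory II, moreover, $\mathbb P_z(\Gamma(z,x)>1)\le e^{-\sigma^2/2}$.*

*Proof.* Write $r=r_B$ and $y=y_B$.

*Understory I.* Here $\Gamma=1$. Let $\xi=\phi(x)-\nabla g(\theta_z)$. The Hessian bound gives $\mathbb E_ze^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. Averaging over $v\sim\mathcal N(0,I/2)$ yields $\mathbb E_ze^{\|\xi\|^2/4}\le2^{d/2}$.

Take $\epsilon=1/(8q+\sqrt d/r)$. We have $r\|\xi\|\le\epsilon\|\xi\|^2/4+r^2/\epsilon$ and $8q\epsilon\le1$. By Jensen's inequality,
$$\big\|e^{r\|\xi\|}\big\|_{8q}\le2^{\epsilon d/2}e^{r^2/\epsilon}\le e^{2r\sqrt d+8qr^2}.$$
Since $\nabla g$ is $1$-Lipschitz, $U_B/f_z\le e^{r^2}e^{r\|\xi\|}f_y/f_z$. By (4), $\|f_y/f_z\|_{8q}\le e^{4qr^2}$. Hölder's inequality now gives the claim.

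*Understory II.* The bound on $U_B/f_z$ follows from (9) and $\|f_y/f_z\|_{4q}\le e^{2qr^2}$. For the other claims, put $s=1+\sigma r+3qr^2$ and $t_B=s/r^2-1/2$. Then $t_B\ge2q$ and $t_Br\ge\sigma+r+1/r$. By (4),
$$\mathbb E_z(f_z/U_B)^{t_B}\le e^{t_B(t_B+1)r^2/2-t_Bs}=e^{-t_B^2r^2/2}\le e^{-\sigma^2/2}e^{-(r+1/r)^2/2}.$$

If $\Gamma>1$, then $\Gamma=f_z/U_B$ for some ancestor $B$. Hence $\Gamma^{2q}\mathbf 1[\Gamma>1]\le\sum_B(f_z/U_B)^{t_B}$, where the sum is over ancestors. The sum of $e^{-(r+1/r)^2/2}$ over all $r\in2^{\mathbb Z}$ is less than $1$. Thus $\mathbb E_z\big[\Gamma^{2q}\mathbf 1[\Gamma>1]\big]\le e^{-\sigma^2/2}$, which implies both remaining claims. ∎

**Clipping error.** Since $\tilde Z\le Z$, every unclipped atom has $\tilde\pi_x(z)\ge\pi_x(z)$. So $\mathrm{TV}(\tilde\pi_x,\pi_x)\le\pi_x(\Gamma>1)$. For Understory II, Bayes' rule and Lemma 3 give
$$\mathbb E_P\,\pi_x(\Gamma>1)=\sum_zw_z\,\mathbb P_z(\Gamma(z,x)>1)\le e^{-\sigma^2/2}.$$
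By Cauchy–Schwarz and (5),

$$\mathbb E_Q\,\mathrm{TV}(\tilde\pi_x,\pi_x)\le\mathbb E_Q\,\pi_x(\Gamma>1)\le e^{\Lambda/2-\sigma^2/4}=\delta. \tag{14}$$

Rule (10) is the Metropolis–Hastings rule for the proposal $\tilde\pi_x$, because $\pi_x/\tilde\pi_x\propto\Gamma$. It therefore preserves $\pi_x$ for every $x$. It always accepts when the current atom is unclipped.

**Localization.** For a large node, the bound $e^{\psi(r_B)}$ of Lemma 3 is too costly to pay directly. We control these nodes with maximum likelihood over a net, a device in the tradition of Le Cam (1973) and Birgé (1983). It appears only in the analysis.

**Lemma 4.** *There is an atom-valued function $a(x)$ such that, for every atom $z$ and every $u>0$,*
$$\mathbb P_z\big(\varrho(z,a(x))>u\big)\le\exp\big(6\kappa k-u^2/(32\kappa)\big).$$

*Proof.* Let $Y$ be a maximal set of atoms that are pairwise more than $\sqrt k$ apart. Let $a(x)$ maximize $f_y(x)$ over $y\in Y$, with a fixed rule for ties. Some $y_0\in Y$ is within $\sqrt k$ of $z$. For $y\in Y$, Markov's inequality, Cauchy–Schwarz, (3) and (4) give
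$$\mathbb P_z(a(x)=y)\le\mathbb E_z(f_y/f_{y_0})^{1/4}\le\Big(\mathbb E_z\sqrt{f_y/f_z}\ \cdot\ \mathbb E_z\sqrt{f_z/f_{y_0}}\Big)^{1/2}\le e^{3k/16-\varrho(y,z)^2/(16\kappa)}.$$

The probability in the lemma is therefore at most $e^{3k/16-u^2/(32\kappa)}\,\Sigma$, where $\Sigma=\sum_{y\in Y}e^{-\varrho(y,z)^2/(32\kappa)}$. By Lemma 1(a) and $1+\sqrt t\le2e^{t/2}$,
$$\Sigma=\int_0^\infty\big|Y\cap\mathcal B(z,\sqrt{32\kappa v})\big|\,e^{-v}dv\le c\int_0^\infty\big(1+23\sqrt{\kappa v/k}\big)^ke^{-v}dv\le2c(46\sqrt\kappa)^k.$$
Finally, $2c(46\sqrt\kappa)^ke^{3k/16}\le e^{6\kappa k}$ because $k,\kappa\ge1$. ∎

**Wasted effort.** We can now bound (11). We bound a high moment, so that the result transfers from $P$ to $Q$.

**Lemma 5.** *For both samplers, every $b\ge k$ and $x\sim P$,*
$$\|N\|_q\le c^{O(1)}\kappa^k\big(q^k\log m+e^b+(q\sigma^2/b)^{k/2}\big).$$

*Proof.* Let $u(r)=18\kappa\sqrt{q\psi(r)}$. Call an internal node $B$

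- *small* if $\psi(r_B)\le b$;
- *near* if it is not small and $\varrho(a(x),y_B)\le r_B+u(r_B)$;
- *far* otherwise.

*Near nodes.* We count these for each fixed $x$, in two ranges of the radius $r$.

If $\sigma\le13qr$, then $r+u(r)\le93\kappa qr$. Lemma 1(b) allows at most $c^{O(1)}(\kappa q)^k\log m$ such nodes in total.

If $\sigma>13qr$, then $b<\psi(r)<2\sigma r$. Thus $r>b/(2\sigma)$ and $(r+u(r))/r=O(\kappa\sqrt{q\sigma/r})$. Lemma 1(a) allows at most $c^{O(1)}\kappa^k(q\sigma/r)^{k/2}$ near nodes of radius $r$. Since $k\ge1$, the geometric sum over these radii is at most $c^{O(1)}\kappa^k(q\sigma^2/b)^{k/2}$.

Each near node contributes at most $1$ to $N(x)$.

*Small and far nodes.* Let $W(z,x)$ be the sum of $U_B/f_z(x)$ over the small or far ancestors $B$ of $z$. Since $\pi_x(z)/f_z(x)=w_z/Z$,
$$\sum_{B\text{ small or far}}\frac{w(B)U_B}{Z}=\mathbb E_{z\sim\pi_x}W.$$
Also $\tilde Z/Z=\mathbb E_{z\sim\pi_x}(1/\Gamma)\ge1/\mathbb E_{z\sim\pi_x}\Gamma$. These nodes therefore contribute at most $(\mathbb E_{\pi_x}\Gamma)(\mathbb E_{\pi_x}W)$ to $N(x)$.

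By Hölder's inequality and conditional Jensen, the $L^q$ norm of this product is at most $\|\Gamma\|_{2q}\|W\|_{2q}$, taken under $x\sim P$ and $z\sim\pi_x$. That joint law is the same as $z\sim w$ and $x\sim f_z$. So $\|\Gamma\|_{2q}\le2$ by Lemma 3, and it suffices to bound $\|W\|_{2q}$ for fixed $z$ and $x\sim f_z$.

Let $B$ be an ancestor of $z$ that is not small, with radius $r$. If $B$ is far, then $\varrho(z,a(x))>u(r)$. Since $\psi(r)>k$,
$$u(r)^2/(32\kappa)\ge10\kappa q\psi(r)\ge6\kappa k+4q\psi(r).$$
By Lemma 4, $B$ is far with probability at most $e^{-4q\psi(r)}$. Hölder's inequality and Lemma 3 give
$$\big\|(U_B/f_z)\,\mathbf 1[B\text{ far}]\big\|_{2q}\le e^{1+\psi(r)}e^{-\psi(r)}=e.$$

A small ancestor contributes at most $e^{1+\psi(r_B)}$ to the norm. Since $\psi(r/2)\le\psi(r)/2$, the values of $\psi$ on successive small ancestors are at most $b,b/2,b/4,\dots$ Minkowski's inequality and (12) give $\|W\|_{2q}=O(D+e^b)$. ∎

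**Misfit.** Let $\ell=dQ/dP$. Since $q\ge2$, Jensen's inequality gives
$$\mathbb E_P\,\ell^{q/(q-1)}=\mathbb E_Q\,\ell^{1/(q-1)}\le e^{\Lambda/(q-1)}.$$
Hölder's inequality then gives $\mathbb E_QN\le e^{\Lambda/q}\|N\|_q\le e\|N\|_q$, where the norm is under $P$.

Combining this with Lemmas 2 and 5 and with (13) and (14) proves our main result. To state it, define

$$\mathcal C(L)=c^{O(1)}\kappa^k\,\min_{b\ge k}\Big\{q^k\log m+e^b+(qL/b)^{k/2}\Big\},\qquad q=\Lambda+2. \tag{15}$$

**Theorem 1.** *Let the atoms have expansion constant $c=2^k$ and arbitrary positive weights.*

*(a) In any exponential family and for every $x$, Understory I samples exactly from $\pi_x$. Its expected number of evaluations is*
$$O\Big(\min_i\big\{|S_i|+c^6\log m+c^4e^{2^{i+2}\|\phi(x)\|}\big\}\Big).$$

*(b) Suppose that the family is $\kappa$-conditioned in dimension $d$ and that $Q$ satisfies (5). Averaged over $x\sim Q$, the same sampler uses at most $\mathcal C(d)$ evaluations. It needs no knowledge of $\kappa$ or $\Lambda$.*

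*(c) Suppose that the model is $\kappa$-regular and that $Q$ satisfies (5). Averaged over $x\sim Q$, Understory II uses at most $\mathcal C(\Lambda+\ln(1/\delta))$ evaluations and has total variation error at most $\delta$. With the correction (10), the cost bound is unchanged and $\pi_x$ is invariant for every $x$. When $x\sim Q$ and the current atom has law $\pi_x$, the correction rejects with probability at most $\delta$.*

Part (a) is Canopy's sampling bound, with the level chosen automatically. Zaheer et al. build their tree on the lifted parameters $(\theta,g(\theta))$, with statistic $\tilde\phi=(\phi,-1)$. Using only the second expression of (8) on that tree, with $\hat w=w$, gives their form by the same proof.

In (b) and (c), the norms of the data and parameters, the separation of the atoms and the weights have all disappeared. Two choices of $b$ are useful. For fixed $c,\kappa,\Lambda$ and $L\ge2$, taking $b=k+\frac14\ln L$ gives

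$$\mathcal C(L)=O\big(\log m+(L/\log L)^{k/2}\big). \tag{16}$$

For bounded $\kappa,\Lambda$ and $L=O(k)$, taking $b=k$ gives $\mathcal C(L)=c^{O(1)}\log m$. This covers the exact sampler when $d=O(\log c)$, and the clipped sampler with constant $\delta$ in any dimension.

## 5. Optimality

We now show that both terms of (16) are necessary for the task that Understory II solves. Consider unit Gaussians, written as $f_z(x)=\exp(\langle x,\theta_z\rangle-\|\theta_z\|^2/2)$. A *likelihood algorithm* knows the model and may compute without limit, but it sees $x$ only by adaptively querying values $f_z(x)$. Understory II is such an algorithm.

Fix an integer $c\ge2$, and suppose that a likelihood algorithm has average total variation error at most $\delta=e^{-L}$ under $P$. We take $m$ and $L$ sufficiently large in terms of $c$. At the price of one query, the algorithm queries the atom that it outputs. Let $z^*$ be the atom that generated $x$.

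**The mixture.** Take a complete $c$-ary tree of height $h$, with $M=c^h$ leaves. Give each non-root vertex its own coordinate. For a leaf $z$, let $\theta_z$ equal $\lambda_j$ at the vertex of height $j$ on the path to $z$, and $0$ elsewhere, where
$$\lambda_0=2^{1-h}T,\qquad\lambda_j=\sqrt3\,2^{j-h}T\quad(1\le j<h).$$

Then $\sum_{j<l}\lambda_j^2=4^{l-h}T^2$ for $1\le l\le h$. Every atom has norm $T$, and all inner products are nonnegative. Leaves whose paths meet at height $l$ are $\sqrt2\,2^{l-h}T$ apart. Balls are therefore subtrees, and doubling a radius raises the height by at most one. So the expansion constant is $c$. We use uniform weights.

**Finding the generating atom.** Take $h=\lfloor\log_cm\rfloor$, and take $T$ so large that $\mathbb E\,\pi_x(z^*)\ge7/8$. For $\delta\le1/8$, the algorithm outputs $z^*$ with probability at least $3/4$.

Reveal the noise $x-\theta_{z^*}$, which is independent of $z^*$, and view the leaves as words of length $h$. The answer to a query $z$ is now a function of the length of the common prefix of $z$ and $z^*$. Reveal that length as well.

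If the longest prefix matched so far has length $j$, the letters of $z^*$ after position $j+1$ are still independent and uniform. A query therefore raises $j$ by at most $\sum_{t\ge0}c^{-t}\le2$ in conditional expectation. The final value of $j$ has mean at least $3h/4$. So the expected number of queries is at least $3h/8$.

**Excluding a rare winner.** Now let $h$ be the largest integer with $c^h\le m$ and $7h4^h\ln c\le L$. Then
$$M=(4^h)^{k/2}=\Omega_c\big(\min\{m,(L/\log L)^{k/2}\}\big).$$
Set $T^2=\ln M$, which we may assume is at least $4$.

Suppose that the algorithm makes at most $M/50$ queries in expectation. Then some atom $u$ is queried with probability at most $1/50$. The coordinate $x_u$ of that leaf affects only $f_u$. Hence the probability $\eta$, over the algorithm's coins, of ever querying $u$ depends only on the other coordinates $x'$.

The following four events are determined by $(z^*,x')$.

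1. $z^*\ne u$. This fails with probability $1/M<0.02$.
2. $\eta\le1/4$. This fails with probability at most $0.08$, by Markov's inequality.
3. $\sum_{z\ne u}f_z(x)\le10M^2$. This fails with probability at most $0.1$, since $\mathbb E[f_z\mid z^*]=e^{\langle\theta_z,\theta_{z^*}\rangle}\le M$.
4. $\ln f_u(x)-\lambda_0x_u\ge-3T^2/2$. Given $z^*$, the left side is Gaussian with mean at least $-T^2/2$ and variance at most $T^2$. So this fails with probability at most $e^{-T^2/2}<0.14$.

All four hold with probability at least $1/2$. Conditionally on them, $x_u$ is standard normal.

Let $s=5T^2/\lambda_0=5\cdot2^{h-1}T\ge10$. If the four events hold and $x_u\ge s$, then $f_u(x)\ge M^{7/2}\ge10M^2$, so $\pi_x(u)\ge1/2$. Yet the algorithm outputs $u$ with probability at most $1/4$. Its average error is therefore at least
$$\tfrac18\,\mathbb P(\mathcal N(0,1)\ge s)>e^{-s^2}\ge e^{-L},$$
where we used $s^2\le7h4^h\ln c\le L$. This is a contradiction. Taking the harder of the two mixtures proves the following.

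**Theorem 2.** *Fix an integer $c=2^k\ge2$. For all sufficiently large $m$ and $L$, there is a uniform mixture of at most $m$ unit Gaussians, in dimension at most $2m$ and with expansion constant $c$, that has the following property. Every likelihood algorithm with average total variation error at most $e^{-L}$ under $P$ makes*
$$\Omega_c\Big(\log m+\min\big\{m,\ (L/\log L)^{k/2}\big\}\Big)$$
*queries in expectation under $P$.*

The race never makes more than $2m$ evaluations. Together with (16), this shows that Understory II is optimal for this class, up to a factor depending only on $c$.

The same mixture shows why a likelihood algorithm needs an assumption on the data. Let $x$ equal $R$ on the coordinate of a uniformly random leaf $u$ and $0$ elsewhere, with $\lambda_0R\ge\ln M$. Then $\pi_x(u)\ge1/2$, while all other likelihoods equal $e^{-T^2/2}$. Achieving error $1/4$ on every such $x$ takes $\Omega(M)$ queries, and $M$ can be $\Omega_c((RT/\log(RT))^k)$ for large $RT$.

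## 6. Discussion

For well-conditioned mixtures, Theorem 1 replaces the scale of the data by its misfit to the model as the quantity that governs average sampling cost.

Zero misfit arises naturally during Bayesian inference. Suppose that the parameters and data are drawn from a Bayesian model, and that an uncollapsed Gibbs sampler is at stationarity. The current parameters and the data then have the prior joint law. Given the current parameters, each observation thus has law $P$. If the prior is supported on $\kappa$-regular models with expansion constant at most $c$, a sweep of $n$ label updates by (10) with constant $\delta$ takes $c^{O(1)}\kappa^k(m+n)\log m$ evaluations and distance computations in expectation. This includes rebuilding the tree, and the sweep preserves the posterior exactly.

**Related works.** The closest work is Canopy (Zaheer et al., 2017). From it we take the problem, the cover tree annotated with prior masses, and the geometric summation behind (12).

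The race is a form of A* sampling (Maddison et al., 2014; Maddison, 2016) with nested upper bounds as in Huber (2006). Markou (2022) bounds the runtime of A* sampling for one-dimensional unimodal density ratios. The probability computed in Lemma 2 also appears in Zhang (2026), for exact sampling with interval weights. Best-first search analyzed along the path of the generating message is familiar from sequential decoding (Jelinek, 1969). Our contributions are the envelope (9), the norm-free analysis of both samplers, and the matching lower bound.

Other methods avoid assumptions on the law of the data. Mussmann et al. (2017) sample exactly with about $\sqrt m$ evaluations, given a list of the top $\sqrt m$ scores. Zharkov et al. (2026) estimate softmax attention through inner product search. Improving on Gupta et al. (2025), Huang & Chen (2026) approximate $n$ softmax averages in fixed dimension $d$ in expected time $\tilde O((mn)^{1-1/(\lfloor d/2\rfloor+1)}+m+n)$. For $n=m$ and $d\ge4$, that is a polynomial cost per observation. Under our assumptions the number of evaluations is logarithmic, and for Understory II it is independent of $d$. We know of no earlier guarantee of this form for arbitrary mixing weights.

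**Open questions.** The first condition in (3) excludes Poisson components and Gaussians with unequal covariances. For those families we prove only Theorem 1(a). We have also not shown that the dependence on $\kappa$ and $\Lambda$ in (15), or the dependence of the exact sampler on $d$, is optimal.
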